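# The Price of Positivity: Exact Gradient Growth in ATLAS

Claude

*Autonomous unpublished manuscript*

## Abstract

ATLAS is a universal function approximator designed for memory retention. It is built from exponentials of sums of splines, and its parameter gradient is bounded whenever the splines are bounded. Existing theorems do not say how large that bound must be once the model fits a target. This paper answers the question for products of $n$ sign-changing single-variable functions. For balanced, normalised products such as checkerboards, and for all subexponential widths of at least $(n+1)/2$, the smallest possible gradient is $2^{n+o(n)}$ in the mean, $(1+\sqrt2)^{n+o(n)}$ in root mean square, and $(3.2099\ldots)^{n+o(n)}$ in the maximum. Barely improving on the zero predictor requires the same growth as an arbitrarily accurate fit. If a fixed fraction of the inputs may be ignored, the smallest gradient for classification at width $M$ is $\exp\Theta(\sqrt{n/\log M})$, for $n\le M\le \exp(cn^{1/3})$. Consequences for interference and training stability are also derived.

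## 1 Introduction

A model that learns continually must absorb new examples without disturbing what it already knows. The disturbance caused by a gradient step depends on which parameters are shared between inputs, and on how strongly the output responds to those parameters. The ATLAS architecture of van Deventer and Bosman [1] addresses both. Splines limit parameter sharing, and a property called gradient flow attenuation bounds the gradient by a constant $U$, regardless of the number of units or basis functions.

The constant $U$ depends on the size of the learned splines, which depends in turn on the target. Every exponential unit is positive, so ATLAS produces changes of sign by subtraction. This is like weighing a captain by weighing the ship with and without the captain on board. The output is a small difference, but the gradient sees the whole ship. This suggests a question: **what is the smallest gradient that an ATLAS model can have, given that it fits its target?**

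This paper answers the question for targets such as $\prod_j \sin(2\pi x_j)$, whose two-variable relatives appear in the experiments of [1]. A single product of signed splines fits such a target with a gradient of order $n$. ATLAS needs either an exponential width or an exponential gradient, and the base of the gradient's growth is computed exactly. Since norms can be dominated by rare inputs, a second theorem treats typical inputs, again with matching upper and lower bounds.

## 2 Relevant Studies

The gradient bound of [1] is conditional on bounded splines. Its ABEL-Spline successor [2] comes with a proof that uniformly trainable models without distal interference are exponentially large. That proof counts parameters and does not involve the size of the gradient.

The closest earlier work is by Janson [3], who studies the total size of the coefficients in signed sums of positive tensors. His Chebyshev computation in two-dimensional $\ell_1$ gives the base $2$ when the representation is exact and all $n$ factors within each term are identical. He also shows that unrestricted decompositions have no such cost in $L^1$. Theorem 1 below allows arbitrary factors, approximation error and every $L^p$ norm, and shows that subexponential width alone forces the full cost.

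Signed sums of exponentials are also known as polynomial threshold functions over $\{1,2\}^n$, where the main concern has been the number of terms [4, 5]. In particular, $n+1$ terms suffice to sign-represent parity [4]. No novelty is claimed here for counting terms.

Several established tools are used. The upper bound in Section 5 combines Ben-Or's interpolation trick (see [6]) with weighted Fekete points, and the random variable in Lemma 2 is an equilibrium distribution of weighted potential theory [7]. The result on typical inputs uses Kane's noise sensitivity theorem, and random centres as in his sharpness example [8]. It also uses polynomial approximation of the exponential [9] and the parity argument of Aspnes et al. [10]. Lemma 4 is a variant of the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio and Tan [11], who also separate large coefficients from small ones.

## 3 Notation

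Inputs $\vec x$ are uniform on $[0,1]^n$, and $\|\cdot\|_p$ is the $L^p$ norm, with $1\le p\le\infty$. The $\ell_p$ norm of a finite vector is $|\cdot|_p$. Positive and negative parts are written $u=u^+-u^-$. The letters $c,C$ denote positive constants that may change between lines, and are absolute unless stated otherwise.

An ATLAS model of **width** $M$ is

$$A(\vec x)=F(\vec x)+\sum_{k=1}^M \frac1{k^2}\Big(e^{G_k(\vec x)}-e^{H_k(\vec x)}\Big),$$

where each of $F,G_k,H_k$ is a sum of $n$ single-variable cubic splines. The trainable parameters of each spline are the coefficients of $\lambda=2^{r+2}$ basis functions $S_i$. These are non-negative, sum to one on $[0,1]$, and have supports of length $4/(\lambda-3)$. There are $|\Theta|=n\lambda(2M+1)$ trainable parameters. The density $r$ is unrestricted unless stated otherwise.

The $2M$ positive functions $k^{-2}e^{G_k}$ and $k^{-2}e^{H_k}$ are called **units**, and are denoted $w_1,\dots,w_{2M}$. Any positive multiplier can be absorbed into a unit. In constructions, unused units are set to arbitrarily small constants. The size of the gradient is $\Gamma_A(\vec x)=|\nabla_{\vec\theta}A(\vec x)|_1$.

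## 4 Exponential Cancellation Theorem

**Lemma 1 (Gradient identity).** $\Gamma_A(\vec x)=n\big(1+\sum_k w_k(\vec x)\big)$.

*Proof.* The partial derivatives are $S_i(x_j)$ and $\pm w_k(\vec x)S_i(x_j)$. Sum their absolute values. ∎

Let $T$ be a Cauchy variable, with density $1/(\pi(1+t^2))$. Poisson's formula states that

$$\mathbb E\log|T-\zeta|=\log\big|\operatorname{Re}\zeta+i(1+|\operatorname{Im}\zeta|)\big|\ \ge\ \log|i-\zeta|\qquad(\zeta\in\mathbb C).\tag{1}$$

For $a,b>0$ and any non-zero polynomial $P$, factorisation then gives

$$\mathbb E\log|a-T^2b|=\log(a+b),\qquad \log|P(-1)|\le \mathbb E\log|P(T^2)|.\tag{2}$$

**Definition 1 (Product target).** A product target is $Y(\vec x)=\prod_{j=1}^n u_j(x_j)$, where each $u_j$ is continuous and takes both signs. For fixed $p$, put $\alpha_j=\|u_j^+\|_p$, $\beta_j=\|u_j^-\|_p$, and

$$K=\prod_{j=1}^n\exp\Big(\mathbb E\log\big|(\alpha_j,T^2\beta_j)\big|_p\Big),\qquad \tau=\prod_{j=1}^n 2^{1/p}\min(\alpha_j,\beta_j).$$

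The target is **balanced** if $\alpha_j=\beta_j$ for all $j$.

One has $\tau\le\|Y\|_p$, with equality for balanced targets. For $p=1$, formula (1) gives $K=\prod_j(\sqrt{\alpha_j}+\sqrt{\beta_j})^2$.

The lower bound uses a random linear functional that always equals one on the target, but is very small on any fixed positive product with high probability. The next lemma, proved in Appendix A.1, supplies its distribution.

**Lemma 2 (Random test).** For each $p$ there is a random variable $B>0$, with the same law as $1/B$, such that

$$X(a,b)=\log\frac{|Ba-b|}{|(a,b)|_p}$$

satisfies $\mathbb E\,e^{|X(a,b)|/8}\le C$ for all non-zero $(a,b)\in\mathbb R^2$. If also $a,b\ge0$, then $\mathbb E X(a,b)=0$.

**Theorem 1 (Exponential cancellation theorem).** Let $Y$ be a product target and $0<\gamma\le1$. If an ATLAS model of width $M$ satisfies $\|A-Y\|_p\le(1-\gamma)\tau$, then

$$\|Y\|_p+\sum_k\|w_k\|_p\ \ge\ K\exp\Big(-C\big(\sqrt{nL}+L\big)\Big),\qquad L=\log\frac{2nM}{\gamma}.$$

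*Proof.* **The test functional.** For $p<\infty$, define positive functionals

$$\phi_j^\pm(v)=\int_{\{\pm u_j>0\}}v(x)\left(\frac{|u_j(x)|}{\|u_j^\pm\|_p}\right)^{p-1}dx.$$

For $p=\infty$, let $\phi_j^+$ and $\phi_j^-$ be evaluation at a maximum and a minimum of $u_j$. In both cases $\phi_j^+(u_j)=\alpha_j$ and $\phi_j^-(u_j)=-\beta_j$.

The functionals $\phi^\sigma=\bigotimes_j\phi_j^{\sigma_j}$, for $\sigma\in\{+,-\}^n$, have norm one and act on disjoint sets. Hölder's inequality therefore gives $|(\phi^\sigma(f))_\sigma|_p\le\|f\|_p$ for continuous $f$, and likewise in one variable.

Take independent copies $B_j$ of $B$, and set

$$\Phi=\bigotimes_{j=1}^n\frac{B_j\phi_j^+-\phi_j^-}{B_j\alpha_j+\beta_j},\qquad\text{so that}\quad\Phi(Y)=1.$$

**The test detects the model.** By symmetry, $\mathbb E\frac{B}{1+B}=\mathbb E\frac1{1+B}=\frac12$. The coefficient of each $\phi^\sigma$ in $\Phi$ thus has expected absolute value at most $\prod_j(2\min(\alpha_j,\beta_j))^{-1}$. Since $\sum_\sigma|\phi^\sigma(f)|\le2^{n(1-1/p)}\|f\|_p$, it follows that $\mathbb E|\Phi(f)|\le\|f\|_p/\tau$.

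Taking $f=A-Y$ gives $\mathbb E|\Phi(A)-1|\le1-\gamma$. By Markov's inequality,

$$\Pr\big(\Phi(A)>\gamma/2\big)\ge1-\frac{1-\gamma}{1-\gamma/2}\ge\frac\gamma2.\tag{3}$$

**The test is small on positive products.** By (2), Fubini's theorem and Lemma 2,

$$\mathbb E\log(B\alpha_j+\beta_j)=\mathbb E\log|B\alpha_j-T^2\beta_j|=\mathbb E\log|(\alpha_j,T^2\beta_j)|_p,$$

where $B$ and $T$ are independent. These quantities sum over $j$ to $\log K$.

Let $w=\prod_j v_j(x_j)$ with continuous $v_j\ge0$, and put $(a_j,b_j)=(\phi_j^+(v_j),\phi_j^-(v_j))$. If one of these pairs is zero, then $\Phi(w)=0$. Otherwise,

$$\log|\Phi(w)|=\sum_{j=1}^n\log\frac{|B_ja_j-b_j|}{B_j\alpha_j+\beta_j}$$

has mean $\sum_j\log|(a_j,b_j)|_p-\log K\le\log(\|w\|_p/K)$.

The summands are independent. Each equals a constant plus $X(a_j,b_j)-X(\alpha_j,-\beta_j)$, evaluated at $B_j$. By Lemma 2, the centred summands have uniformly bounded sub-exponential norms. Bernstein's inequality [12, Theorem 2.8.1] gives, for $t\ge1$,

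$$\Pr\Big(|\Phi(w)|>\|w\|_pK^{-1}e^{C(\sqrt{nt}+t)}\Big)\le e^{-t}.\tag{4}$$

**Combining the estimates.** Put $W=\sum_k\|w_k\|_p$. Then $\|F\|_p\le\|A\|_p+W\le2\|Y\|_p+W$. Write

$$F=\sum_j\mathbb E[F\mid x_j]-(n-1)\mathbb EF,$$

and split each conditional expectation into positive and negative parts. This expresses $F$ as a signed sum of $2n+1$ non-negative products of total norm at most $3n\|F\|_p$. Hence $A$ is a signed sum of $N=2M+2n+1$ non-negative products of total norm at most $6n(W+\|Y\|_p)$.

Apply (4) to each of them with $t=\log(4N/\gamma)$. The total failure probability is at most $\gamma/4$. By (3), some outcome satisfies

$$\gamma/2<\Phi(A)\le6n(W+\|Y\|_p)K^{-1}e^{C(\sqrt{nt}+t)}.$$

Both $t$ and $\log(12n/\gamma)$ are $O(L)$, which proves the theorem. ∎

## 5 Single-Variable Extrapolation

The constant $K$ is attained, up to a factor of order $n$, by a narrow model. The product $\prod_j(u_j^++su_j^-)$ is non-negative for $s>0$, is a polynomial in $s$, and equals $Y$ at $s=-1$. It is therefore enough to extrapolate efficiently in one variable. Write $N(s)=\prod_j\|u_j^++su_j^-\|_p$ and $\mu=\min_j\min(\alpha_j,\beta_j)$.

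**Lemma 3 (Extrapolation).** There are $0<s_0<\dots<s_n$ and coefficients $c_k$ of alternating sign such that $|c_k|N(s_k)\le2K$, and $P(-1)=\sum_kc_kP(s_k)$ for every polynomial $P$ of degree at most $n$.

*Proof.* Since $N(s)\ge\mu^n\max(1,s)^n$, the quantity $\prod_{k<l}|s_k-s_l|\big/\prod_kN(s_k)$ is bounded on $(0,\infty)^{n+1}$. Choose nodes attaining at least half its supremum, and let $P_k$ be their Lagrange polynomials. Replacing $s_k$ by $s$ shows that $|P_k(s)|N(s_k)\le2N(s)$ for all $s>0$.

Set $c_k=P_k(-1)$, which has sign $(-1)^k$. The bound follows from (2) and $\mathbb E\log N(T^2)=\log K$. ∎

**Theorem 2 (Attainment).** For every product target, $0<\varepsilon\le1$ and $M\ge(n+1)/2$, there is an ATLAS model of width $M$ with

$$\|A-Y\|_p\le\varepsilon\|Y\|_p,\qquad\sum_k\|w_k\|_p\le4(n+1)K.$$

If all $u_j$ are $\ell$-Lipschitz, then $\lambda=O(1+n\ell/(\varepsilon\mu))$ suffices.

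*Remark.* Approximating each unit separately would amplify the spline errors by the exponential cancellation. The proof in Appendix A.2 chooses the splines jointly, so that polynomially many basis functions suffice.

## 6 Gradient Growth in ATLAS

In this section $Y$ is balanced for the value of $p$ under discussion, and $\|u_j\|_p=1$ for all $j$. The zero predictor then has error $1$. A suitable multiple of $\sin(2\pi x)$ is an admissible factor for every $p$. Definition 1 gives $\tau=1$ and $K=\kappa_p^n$, where

$$\kappa_p=2^{-1/p}\exp\big(\mathbb E\log|(1,T^2)|_p\big).$$

**Corollary 1 (Exact growth rate).** Let $(n+1)/2\le M\le e^{o(n)}$ and $0<\varepsilon\le1-e^{-o(n)}$. Over ATLAS models of width $M$,

$$\inf\big\{\|\Gamma_A\|_p:\ \|A-Y\|_p\le\varepsilon\big\}=\kappa_p^{\,n+o(n)}.$$

The lower bound also holds at smaller widths. With $\mathsf G$ denoting Catalan's constant, the main cases are:

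| Error | Gradient | Base |
|---|---|---|
| Mean absolute | Mean | $\kappa_1=2$ |
| Root mean square | Root mean square | $\kappa_2=1+\sqrt2$ |
| Maximum | Maximum (the bound $U$ of [1]) | $\kappa_\infty=e^{4\mathsf G/\pi}=3.2099\ldots$ |

*Proof.* With $W=\sum_k\|w_k\|_p$, Lemma 1 gives

$$\frac{1+W}{2M+1}\le\|\Gamma_A\|_p\le n(1+W).$$

Apply Theorem 1 with $\gamma=1-\varepsilon$, so that $L=o(n)$, and apply Theorem 2.

For the table, (1) gives $\mathbb E\log(1+T^2)=2\log2$ and $\mathbb E\log(1+T^4)=2\log(2+\sqrt2)$. Also, $\mathbb E\log\max(1,T^2)=\frac4\pi\int_1^\infty\frac{\log t}{1+t^2}\,dt=4\mathsf G/\pi$. ∎

Three properties of fitted models follow, with proofs in Appendix A.3. In each, $0<\gamma<1$ is fixed and $\|A-Y\|_p\le1-\gamma$.

**Property 1 (Width needed for attenuation).** For $p=\infty$ and $n\ge2$, one has $M\|\Gamma_A\|_\infty\ge\gamma n2^{n-1}$. At width $2^{n-1}$, every positive error tolerance can be met with $\|\Gamma_A\|_\infty\le3n$.

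*Remark.* The gradient is of order $n$ at the zero initialisation. Keeping it at that order requires as many units, up to a constant factor, as there are sign patterns of the factors.

**Property 2 (Interference).** For $p=1$ and $|\Theta|=e^{o(n)}$,

$$\iint\big\langle\nabla_{\vec\theta}A(\vec x),\nabla_{\vec\theta}A(\vec y)\big\rangle\,d\vec x\,d\vec y\ \ge\ 4^{n-o(n)}.$$

The base $4$ cannot be increased.

*Remark.* Under the mean absolute error loss used in [1], this integral is the average first-order change in the model, per unit learning rate, caused by a gradient step on one example with non-zero residual.

**Property 3 (Sharp stationary points).** For $p=2$ and $|\Theta|=e^{o(n)}$, suppose that $A$ is a stationary point of $\frac12\|A-Y\|_2^2$. Then the Hessian has an eigenvalue of at least $(3+2\sqrt2)^{n-o(n)}$.

*Remark.* Plain gradient descent is therefore linearly unstable at every such point, unless its learning rate is at most $(3+2\sqrt2)^{-n+o(n)}$.

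## 7 Typical Inputs

A model might confine its large gradients and large errors to inputs that seldom occur. To measure what this can achieve, suppose that each $u_j$ is positive on half of $[0,1]$ and negative on half, in measure. The task is to predict the checkerboard label $\operatorname{sgn}Y$.

**Definition 2 (Typical gradient).** For $1/2<q<1$, let $U_q(n,M)$ be the infimum of all $U$ for which some ATLAS model of width $M$ satisfies

$$\Pr\big(A(\vec x)\operatorname{sgn}Y(\vec x)\ge1\ \text{ and }\ \Gamma_A(\vec x)\le U\big)\ge q.$$

Nothing is required of the model on the remaining inputs.

**Theorem 3 (Typical gradient theorem).** There are $c,C>0$, depending only on $q$, such that for $n\ge2$ and $n\le M\le\exp(cn^{1/3})$,

$$c\sqrt{\frac n{\log M}}\ \le\ \log U_q(n,M)\ \le\ C\sqrt{\frac n{\log M}}.$$

The proof is given in Appendices A.4 and A.5. For the lower bound, rapidly varying units are usually either all negligible or too large. The other units behave like low-degree polynomials, which cannot predict parity. For the upper bound, parity is computed on a thin shell around each of many random centres.

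*Remark.* Ignoring some inputs reduces the growth from exponential to stretched exponential. Extra width helps slowly, since raising $M$ to a fixed power changes the exponent by at most a constant factor.

## 8 Conclusion

Positive factors give ATLAS a measurable cost. At subexponential width, the least cancellation needed to fit a product target accurately is the explicit constant $K$, up to subexponential factors and the norm of the target. For balanced targets, the same cost applies to any appreciable improvement over predicting zero. On typical inputs, the logarithm of the least gradient was determined up to a constant factor.

The conditional gradient bound of [1] remains valid, but it does not provide stability uniformly in the dimension. The results are asymptotic and do not conflict with the low-dimensional experiments reported there. The remarks on training concern plain gradient steps, and adaptive optimisers were not analysed.

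Three cases remain open: the exact rate at width $e^{cn}$ with $0<c<\log2$, the rate for unbalanced targets at fixed relative error, and Theorem 3 beyond width $\exp(cn^{1/3})$.

## A Analysis and mathematical proofs

### A.1 Random test

*Proof of Lemma 2.* Let $Z,V>0$ be independent, with densities

$$\frac2{\pi^2z}\log\left|\frac{1+z}{1-z}\right|\qquad\text{and}\qquad\frac1{(1+v)^2}.$$

Both laws are invariant under inversion. Put $B=Z^2V^{1/p}$, with $B=Z^2$ for $p=\infty$. For $0<\operatorname{Re}z<1$, the classical Mellin integrals are

$$\int_0^\infty\frac{\log(1+s)}{s^{z+1}}\,ds=\frac{\pi}{z\sin\pi z},\qquad\int_0^\infty\frac{\log|1-s|}{s^{z+1}}\,ds=\frac{\pi\cot\pi z}{z}.\tag{5}$$

Their difference is $\frac\pi z\tan\frac{\pi z}2$, which gives the moments of $Z$ and, as $z\to0$, its normalisation. Together with the beta integral for $V$, this yields

$$\mathbb EB^{-z}=\frac{\tan\pi z}{\pi z}\cdot\frac{\pi z/p}{\sin(\pi z/p)}\qquad(0<\operatorname{Re}z<\tfrac12),\tag{6}$$

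where the last factor is $1$ for $p=\infty$.

**The moment bound.** Let $\Lambda=\log B$. If $ab\le0$, then $|X(a,b)|\le\log2+|\Lambda|$. Otherwise one may assume $a,b>0$. With $y=\log(b/a)$, one has $|Ba-b|=\max(Ba,b)(1-e^{-|\Lambda-y|})$, so

$$|X(a,b)|\le\log2+|\Lambda|+\log\big(1+|\Lambda-y|^{-1}\big).$$

By symmetry and (6), $\mathbb Ee^{|\Lambda|/4}\le2\,\mathbb EB^{-1/4}\le2\sqrt2$.

The density of $\log Z$ is $\frac2{\pi^2}\log\coth(|t|/2)$, which is square-integrable. Convolution with a probability measure does not increase the $L^2$ norm, so the density of $\Lambda$ is bounded in $L^2$ uniformly in $p$. Since $|t|^{-1/4}$ is locally square-integrable, $\mathbb E(1+|\Lambda-y|^{-1})^{1/4}\le C$ uniformly in $y$. The Cauchy–Schwarz inequality now gives $\mathbb Ee^{|X(a,b)|/8}\le C$.

**The mean.** Let $f(s)=\mathbb E\log|1-s/B|$. The moment bound gives local uniform integrability, so $f$ is continuous. By Fubini's theorem, (5) and (6),

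$$\int_0^\infty\frac{f(s)}{s^{z+1}}\,ds=\mathbb EB^{-z}\cdot\frac{\pi\cot\pi z}z=\frac1{z^2}\cdot\frac{\pi z/p}{\sin(\pi z/p)}\qquad(0<\operatorname{Re}z<\tfrac12).$$

The function $\log|(1,s)|_p$ has the same transform. This follows by substituting $s^p$ in (5), or directly for $p=\infty$. Uniqueness of the Mellin transform gives $f(s)=\log|(1,s)|_p$.

Since $\mathbb E\log B=0$, it follows that $\mathbb EX(1,s)=0$ for $s\ge0$. Homogeneity and $X(0,1)=0$ finish the proof. ∎

### A.2 Attainment by splines

*Proof of Theorem 2.* Put $\delta=\varepsilon\mu/(6n)$. Choose $\lambda$ so that every $u_j$ varies by at most $\delta$ over distances of at most $4/(\lambda-3)$. This gives the stated bound on $\lambda$ for Lipschitz factors. Choose $\xi_i\in[0,1]$ with $S_i(\xi_i)>0$, and let $0<\nu\le\delta$.

Consider one factor $u=u_j$. Set $a_i=|u(\xi_i)|$ if this exceeds $2\delta$, and $a_i=\nu$ otherwise. For $s>0$, define the spline

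$$g_{j,s}(x)=\sum_i\big(\log a_i+\mathbf 1[u(\xi_i)<0]\log s\big)S_i(x).$$

Call $i$ active at $x$ if $S_i(x)>0$, and define $\tilde u_j(x)$ in two cases.

- If the active values $u(\xi_i)$ are all non-negative or all negative, put $\tilde u_j(x)=\pm\prod_ia_i^{S_i(x)}$ with the corresponding sign. Then $e^{g_{j,s}}=\tilde u_j^++s\tilde u_j^-$ at $x$. Every active $\pm a_i$ is within $3\delta$ of $u(x)$, so $\tilde u_j(x)$ is too.
- Otherwise put $\tilde u_j(x)=0$. In this case $|u(x)|\le\delta$, so all active $a_i$ equal $\nu$. Hence $e^{g_{j,s}(x)}\le\nu\max(1,s)$.

Consequently,

$$\|\tilde u_j-u_j\|_\infty\le3\delta,\qquad\big\|e^{g_{j,s}}-(\tilde u_j^++s\tilde u_j^-)\big\|_\infty\le\nu\max(1,s).\tag{7}$$

With the nodes and coefficients of Lemma 3, set

$$A(\vec x)=\sum_{k=0}^nc_k\exp\Big(\sum_jg_{j,s_k}(x_j)\Big).$$

The signs alternate, so width $M$ suffices. Lemma 3 gives the exact identity

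$$\sum_kc_k\prod_j(\tilde u_j^++s_k\tilde u_j^-)=\prod_j\tilde u_j.$$

The nodes and coefficients do not depend on $\nu$. By (7), $A-\prod_j\tilde u_j\to0$ uniformly as $\nu\to0$. Expanding the product gives

$$\Big\|\prod_j\tilde u_j-Y\Big\|_p\le\big((1+3\delta/\mu)^n-1\big)\|Y\|_p\le(e^{\varepsilon/2}-1)\|Y\|_p<\varepsilon\|Y\|_p.$$

Finally, $y\mapsto y^++sy^-$ is $\max(1,s)$-Lipschitz, while $\|u_j^++su_j^-\|_p\ge\mu\max(1,s)$. Therefore

$$\limsup_{\nu\to0}\sum_k\|w_k\|_p\le(1+3\delta/\mu)^n\sum_k|c_k|N(s_k)\le2\sqrt e\,(n+1)K<4(n+1)K.$$

Choose $\nu$ and the unused units sufficiently small. ∎

### A.3 ATLAS properties

*Proof of Property 1.* Use $\Phi=\bigotimes_j\frac12(\phi_j^+-\phi_j^-)$. It has norm one and $\Phi(Y)=1$, so $\Phi(A)\ge\gamma$. It annihilates $F$ because $n\ge2$, and positivity gives $|\Phi(w_k)|\le2^{-n}\|w_k\|_\infty$. Thus $\gamma\le2M\,2^{-n}\|\Gamma_A\|_\infty/n$.

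Conversely, expanding $\prod_j(u_j^+-u_j^-)$ gives $2^{n-1}$ non-negative products with each sign. Their unsigned sum is $|Y|\le1$. Each is a uniform limit of units, so Lemma 1 gives the claim. ∎

*Proof of Property 2.* The integral equals $|\mathbb E\nabla_{\vec\theta}A|_2^2$. Each component of the gradient has constant sign, so $|\mathbb E\nabla_{\vec\theta}A|_1=\|\Gamma_A\|_1$. The integral thus lies between $\|\Gamma_A\|_1^2/|\Theta|$ and $\|\Gamma_A\|_1^2$. Corollary 1 gives the lower bound. For sine factors, Theorem 2 attains the base $4$ with polynomially many parameters. ∎

*Proof of Property 3.* Add $t/n$ to all $n\lambda$ trainable parameters of the unit $w_k$. This direction has squared length $\lambda/n$, and the model becomes $A\pm(e^t-1)w_k$. Along it, the loss satisfies

$$\mathcal L''(0)=\|w_k\|_2^2+\mathcal L'(0)=\|w_k\|_2^2.$$

The largest eigenvalue is therefore at least $(n/\lambda)\max_k\|w_k\|_2^2$. Apply Theorem 1, noting that $\kappa_2^2=3+2\sqrt2$. ∎

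### A.4 Typical gradient: lower bound

Let $\sigma$ be uniform on $\{-1,1\}^n$, and let $\chi(\sigma)=\prod_j\sigma_j$. Two published results are needed.

- **Noise sensitivity [8, Corollary 4].** If each coordinate is flipped independently with probability $\rho\in(0,1)$, then the indicator of an intersection of at most $N$ half-spaces, $N\ge2$, changes with probability at most $C\sqrt{\rho\log N}$.
- **Exponential approximation [9, Theorem 3.3].** For $b>0$ and $0<\delta\le1/2$, some polynomial of degree $O\big(\sqrt{\max(b,\log\frac1\delta)\log\frac1\delta}\big)$ is within $\delta$ of $e^{-x}$ on $[0,b]$.

Given $\Delta>0$ and an integer $m\ge2$, call an affine function $b+\sum_ja_j\sigma_j$ **steep** if $\sum_j\min(a_j^2,\Delta^2)\ge m\Delta^2$.

**Lemma 4 (Anti-concentration).** For $N\ge2$ and any family of at most $N$ steep functions $\ell_k$,

$$\Pr\big(-\Delta<\max_k\ell_k(\sigma)\le\Delta\big)\le C\sqrt{\frac{\log N}m}+2Ne^{-cm}.$$

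*Proof.* Throw the coordinates independently and uniformly into $m$ bins. Fix one steep function, and give coordinate $j$ the weight $\min(a_j^2/\Delta^2,1)$.

The total weight in a bin has mean at least $1$ and variance at most its mean. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. The indicators of these events are increasing functions of the contents of different bins. They are therefore negatively associated and obey Chernoff's bound [13]. Except with probability $e^{-cm}$, at least $m/16$ bins have weight at least $1/2$.

Given the bins, the sums $R_i=\sum_{j\in\text{bin }i}a_j\sigma_j$ are independent and symmetric. For a bin of weight at least $1/2$, one has $\mathbb ER_i^2\ge\Delta^2/2$ and $\mathbb ER_i^4\le3(\mathbb ER_i^2)^2$. Paley–Zygmund applied to $R_i^2$ gives $\Pr(R_i\le-\Delta/2)\ge1/24$.

Apply Chernoff's bound again, and take a union bound over $k$. Outside an event of probability $2Ne^{-cm}$, every $\ell_k$ has at least $m/768$ bins for which flipping the whole bin raises $\ell_k$ by at least $\Delta$.

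Let $t\in\{0,\Delta\}$. If $\max_k\ell_k\in(t-\Delta,t]$ outside the exceptional event, then flipping a uniformly chosen bin changes $\mathbf 1[\max_k\ell_k\le t]$ with probability at least $1/768$. Unconditionally, this operation flips each coordinate independently with probability $1/m$. The noise sensitivity bound, applied for both values of $t$, proves the lemma. ∎

*Proof of the lower bound in Theorem 3.* Constants may now depend on $q$. Take a model and a number $U$ as in Definition 2.

**Reduction to the cube.** Draw $x_j^\pm$ independently and uniformly from $\{\pm u_j>0\}$. The point $(x_j^{\sigma_j})_j$ is uniform on $[0,1]^n$. Fix the $x_j^\pm$ so that the event in Definition 2 has probability at least $q$ over $\sigma$.

Then $F$ and $\ell_k=\log w_k$ are affine in $\sigma$. By Lemma 1, there is a set $E$ of probability at least $q$ on which $\chi A\ge1$ and all $\ell_k\le\log U$. Put

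$$q=\tfrac12+3\gamma,\qquad N=2M,\qquad L=\log\frac{2N}\gamma,\qquad\Delta=\max(L,\log U),\qquad m=\lceil C_1L\rceil.$$

Choose $C_1=C_1(q)$ so that the bound in Lemma 4 is at most $\gamma$.

**Steep units.** On $E$, every $\ell_k$ is at most $\Delta$. By Lemma 4, after removing probability at most $\gamma$ from $E$, every steep unit is at most $e^{-\Delta}$. Approximate these units by zero.

**Other units.** If $\ell_k$ is not steep, then fewer than $m$ of its coefficients exceed $\Delta$ in absolute value. Write $\ell_k=h_k+t_k$, where $h_k$ consists of those terms and the constant. The squared coefficients of $t_k$ sum to at most $m\Delta^2$.

Put $R=\Delta\sqrt{2mL}$. Hoeffding's inequality gives $\Pr(|t_k|>R)\le2e^{-L}=\gamma/N$. Remove these events too, leaving a set $E'$ of probability at least $\frac12+\gamma$.

Let $b_k=\min(h_k+R,\Delta)$, which depends on fewer than $m$ coordinates. On $E'$ one has $0\le b_k-\ell_k\le2R$. Choose a polynomial $P$ of degree $O(\sqrt{R\Delta})$ that is within $e^{-2\Delta}$ of $e^{-x}$ on $[0,2R]$. Then

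$$\big|e^{\ell_k}-e^{b_k}P(b_k-\ell_k)\big|\le e^{-\Delta}\quad\text{on }E'.$$

Summing over assignments to the coordinates in $h_k$ shows that this approximant is a polynomial in $\sigma$ of degree at most $m+\deg P$.

**Degree bound.** Combine the approximants with their signs, and add $F$. The result is a polynomial $Q$ of degree $D\le C\Delta\sqrt L$, with $|Q-A|\le Ne^{-\Delta}<1$ on $E'$. Thus $\Pr(\chi Q>0)\ge\frac12+\gamma$.

The argument of [10] now applies. Let $d=\lfloor(n-D-1)/2\rfloor$. If $\{\chi Q\le0\}$ had fewer than $\sum_{i\le d}\binom ni$ points, some non-zero multilinear polynomial $Q_0$ of degree at most $d$ would vanish on it. This would give $\mathbb E[\chi QQ_0^2]>0$, which is impossible because $QQ_0^2$ has degree below $n$. Hence

$$\tfrac12-\gamma\ge\Pr(\chi Q\le0)\ge2^{-n}\sum_{i\le d}\binom ni\ge\tfrac12-\frac{D+2}{\sqrt n}.$$

It follows that $\max(L,\log U)\ge c_1\sqrt{n/L}$ for some $c_1=c_1(q)>0$. Since $L\le C\log M$, a small enough constant in $M\le\exp(cn^{1/3})$ ensures that $L<c_1\sqrt{n/L}$. The maximum is then $\log U$, which proves the bound. ∎

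### A.5 Typical gradient: upper bound

*Proof of the upper bound in Theorem 3.* Put

$$\gamma=\frac{1-q}3,\qquad J=\lfloor M^{1/3}\rfloor,\qquad h=\Big\lceil C_2\sqrt{n/\log M}\Big\rceil,$$

where $C_2\ge2$ satisfies $\gamma e^{C_2/4}\ge\log(1/\gamma)$. By decreasing $c$, one may assume that $c\le1$ and that $n$ is large in terms of $q$. Then $2^h\ge M\ge4J$ and $2hJ\le M$.

**A thin shell.** Let $b_d=2^{-n}\sum_{i\le d}\binom ni$, and let $d_0$ be the least integer with $Jb_{d_0}>\gamma$. For $d_1=\lceil n/2\rceil$, Hoeffding's inequality gives $0\le d_1-d_0\le\sqrt{n\log M}$.

If $d_0+h\ge d_1$, then $Jb_{d_0+h}\ge J/2$. Otherwise, log-concavity of the binomial distribution function, together with $b_{d_1}\ge1/2$ and $J/(2\gamma)\ge M^{1/4}$, gives

$$Jb_{d_0+h}\ge\gamma\Big(\frac J{2\gamma}\Big)^{h/(d_1-d_0)}\ge\gamma e^{C_2/4}.$$

In either case $Jb_{d_0+h}\ge\log(1/\gamma)$.

Choose centres $z_1,\dots,z_J$ independently and uniformly in $\{-1,1\}^n$. Let $t_i(\sigma)$ be the Hamming distance from $\sigma$ to $z_i$, minus $d_0$. Then

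$$\Pr(\min_it_i<0)\le Jb_{d_0-1}\le\gamma,\qquad\Pr(\min_it_i>h)\le e^{-Jb_{d_0+h}}\le\gamma.$$

Fix centres for which $E=\{\sigma:0\le\min_it_i(\sigma)\le h\}$ has probability at least $1-2\gamma$.

**Parity on the shell.** Let $D=2h$, and let $c_1,\dots,c_D$ be the Lagrange weights for extrapolating from the nodes $k/D$ to $-1$. They satisfy

$$|c_k|=\prod_{i\ne k}\frac{D+i}{|k-i|}\le\binom{2D}D\binom{D-1}{k-1},\qquad\text{so}\qquad\sum_k|c_k|\le2^{6h}.$$

Define

$$\Psi(t)=2^{7(h-t)}\sum_{k=1}^Dc_k(k/D)^t.$$

For integers $0\le t<2h$, one has $\Psi(t)=(-1)^t2^{7(h-t)}$. For $t\ge2h$, one has $|\Psi(t)|\le2^{-h}$. For all $t\ge0$, the absolute values of the terms sum to at most $2^{13h}$. Set

$$A(\sigma)=2(-1)^{d_0}\sum_{i=1}^J\chi(z_i)\,\Psi(t_i(\sigma)).$$

Each $t_i$ is affine, so $A$ is a signed sum of $2hJ\le M$ exponentials of affine functions. Also, $\chi A=2\sum_i(-1)^{t_i}\Psi(t_i)$.

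On $E$, the nearest centre contributes at least $1$ to this sum, and every other centre contributes at least $-2^{-h}$. Thus $\chi A\ge2(1-J2^{-h})\ge3/2$ on $E$, and the units sum to at most $2J\,2^{13h}$ there.

**Return to splines.** Replace $\sigma_j$ in each affine exponent by $\sum_i\operatorname{sgn}(u_j(\xi_i))S_i(x_j)$, with $\xi_i$ as in A.2. Each $u_j$ is continuous and non-zero almost everywhere. For large $\lambda$, all $n$ of these splines therefore equal $\operatorname{sgn}u_j(x_j)$ outside a set of probability at most $\gamma$.

Make the unused units sufficiently small. With probability at least $1-3\gamma=q$, the resulting ATLAS model satisfies $A\operatorname{sgn}Y\ge1$ and

$$\Gamma_A\le n\big(2+2J\,2^{13h}\big)\le e^{Ch},$$

because $n,J\le M\le2^h$. ∎
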